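# Learning Equitable Policies: An Elementary Approach to Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A policymaker who values both good outcomes and equal spending must usually estimate the effects of the available interventions before allocating them. Chohlas-Wood, Coots, Zhu, Brunskill and Goel bounded the data needed for this task under tabular and linear reward models. Their linear bound rests on a theorem for random-design regression, which in turn rests on matrix concentration. Here we give short proofs of both bounds that invoke no concentration theorem. For linear rewards, the matrix theory is replaced by the scalar inequality $\tanh t\ge t-t^2/2$, summed over two eigenbases. For tabular rewards, we average a tail bound directly over the random sample counts. We recover the stated constants in both cases. We also show that the tabular statement is false without a condition on contexts too rare to be observed, and we prove it under a condition weaker than the one its original proof implicitly uses.

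## 1 Introduction

Many public programs must learn what works while dividing a fixed budget among groups with different needs. To illustrate, consider an agency that offers free rides to court. It wants to raise appearance rates, and it may also want to spend similar amounts across demographic groups. Chohlas-Wood et al. (2024) encode such preferences in a utility function, estimate the unknown rewards in an experiment, and then maximize the estimated utility. Their main theoretical result, Theorems 1 and 2 of the arXiv version, gives sufficient sample sizes that do not depend on the weight placed on parity.

The main difficulty is that the agency does not choose who arrives. One must therefore show that a random sample is informative enough. With linear rewards, this means bounding the smallest eigenvalue of a random matrix, which is usually done through the Golden–Thompson inequality or Lieb's concavity theorem.

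We show that neither is needed. Each new observation shrinks a trace exponential by a fixed factor in expectation, and this follows in a few lines from the spectral theorem. The resulting proof of the linear bound is self-contained and takes about a page. The tabular bound follows from the scalar version of the same exponential moment.

In Section 2 we discuss earlier proofs and the ideas we borrow. In Section 3 we reduce utility loss to estimation error. Section 4 states the two bounds, and Section 5 describes what has been simplified. Appendix A contains the proofs, and Appendix B shows that the tabular bound needs an added condition.

## 2 Related Work

Our argument draws on experimental design, matrix concentration, and offline bandits.

For linear rewards, Chohlas-Wood et al. (2024) adapt the design theorem of Kiefer and Wolfowitz (1960) and then cite Theorem 1 of Hsu et al. (2014). We keep their design and estimator, and prove the one direction of the design theorem that is needed. We control the noise with the Gaussian averaging device used by Hsu et al. (2012). Zanette et al. (2021) obtain the rate $d^2/\epsilon^2$, up to logarithms and without a leverage condition, for a different design. Brunskill et al. (2026) study experiments that can also select contexts. Both analyses use matrix concentration.

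The shortest route to the linear bound that we know from this literature combines the design theorem, a noise bound, and the matrix Chernoff inequality. Ahlswede and Winter (2002) prove the last of these by peeling one summand at a time from a trace exponential, using Golden–Thompson. Tropp (2012) uses Lieb's theorem instead. We borrow the peeling scheme, but justify each step differently.

The closest precedent for our justification is Mackey et al. (2014). They also avoid both deep inequalities, by lifting a scalar inequality to traces through the generalized Klein inequality (their Lemma 3.4 and Proposition 3.5; see Petz, 1994). They then build an exchangeable pair and solve a differential inequality. Tropp (2015) gives a related elementary treatment through symmetrization and moments. We use the same lifting idea, with a scalar inequality that yields the peeling step directly. The resulting Lemma 2 is a weak consequence of Golden–Thompson. Our contribution is its direct proof, which we have not seen elsewhere.

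For tabular rewards, the original proof first guarantees a quota of observations in every context, using a lemma of Li (2009), and then applies Hoeffding's inequality. Analyses of offline bandits similarly use tail or inverse-moment bounds for binomial counts (e.g., Rashidinejad et al., 2021). We keep the context-specific accuracy targets of Chohlas-Wood et al. and replace the quota by the standard binomial generating function.

## 3 Relating Utility to Estimation Error

Suppose there are $S$ contexts and $K\ge2$ actions. (With one action there is nothing to learn.) Contexts arrive independently, with known probabilities $p_x>0$. A policy $\pi$ takes action $k$ in context $x$ with probability $\pi_{xk}$, at known cost $c_{xk}$ and with unknown mean reward $r_{xk}$. Its utility is

$$U(\pi)=\sum_{x,k}p_x\pi_{xk}r_{xk}-\sum_g\lambda_g\Big|\mathbb E_\pi[\text{cost}\mid\text{group }g]-\mathbb E_\pi[\text{cost}]\Big|,$$

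where $\lambda_g\ge0$. Given estimates $\hat r_{xk}$, define $\hat U$ by substituting $\hat r$ for $r$. Let $\pi^*$ and $\hat\pi$ maximize $U$ and $\hat U$, respectively, over the nonempty set of policies that meet the budget. As in the original analysis, the budget restricts these two policies but not the experiment.

Write $e_{xk}=\hat r_{xk}-r_{xk}$. Both theorems start from the following standard observation, which also appears in Chohlas-Wood et al.

**Lemma 1.** *The utility loss satisfies*

$$U(\pi^*)-U(\hat\pi)\le\sum_{x,k}p_x(\hat\pi_{xk}-\pi^*_{xk})e_{xk}\le2\sum_xp_x\max_k|e_{xk}|.$$

*Proof.* Since $\hat U(\hat\pi)\ge\hat U(\pi^*)$, the loss is at most $(\hat U-U)(\hat\pi)-(\hat U-U)(\pi^*)$. The parity terms cancel in $\hat U-U$, leaving $(\hat U-U)(\pi)=\sum_{x,k}p_x\pi_{xk}e_{xk}$. Finally, $\sum_k|\hat\pi_{xk}-\pi^*_{xk}|\le 2$. ∎

## 4 Bounding the Size of the Experiment

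Fix $\epsilon,\sigma>0$ and $0<\delta<1$. The experiment collects $n$ observations, and its choice of actions does not depend on observed rewards. Given all the contexts and actions, the observed rewards equal their means plus independent errors $\eta_i$ satisfying $\mathbb E e^{u\eta_i}\le e^{u^2\sigma^2/2}$ for all real $u$. We consider two models.

1. **(Tabular Rewards)** The means $r_{xk}$ are unrelated. We estimate each by its sample mean, or by a fixed default value if the pair is never observed.
2. **(Linear Rewards)** We have $r_{xk}=\phi_{xk}^T\theta^*$ for known features $\phi_{xk}$ that span $\mathbb R^d$. (Otherwise, restrict to their span.) We estimate $\theta^*$ by ordinary least squares.

For the tabular model, set

$$L=\ln\frac{4SK}{\delta},\qquad \ell=\ln\frac{2S}{\delta},\qquad t_x=\frac{\epsilon}{2\sqrt{Sp_x}},\qquad w_x=\frac{2\sigma^2L}{t_x^2}.$$

Here $t_x$ is the accuracy sought in context $x$. Call $x$ *rare* if $w_x<1$.

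**Theorem 1 (Tabular Rewards).** *Suppose that, on each arrival, we take a least-sampled action for that context. Suppose also that in each rare context $x$, if there are any, the default values differ from the true means by less than $t_x$. If*

$$n\ge16\sigma^2\frac{SK}{\epsilon^2}\ln\frac{4SK}{\delta}\ln\frac{2S}{\delta},$$

*then $\mathbb P(U(\pi^*)-U(\hat\pi)<\epsilon)>1-\delta$.*

This is the original sample size. The condition on defaults is absent from the original statement, but Appendix B shows that without some such condition the claim fails for every estimator. The original proof treats $w_x$ as the number of observations of each pair in context $x$. It thus presupposes $w_x\ge1$, in which case our condition is vacuous.

The condition also covers bounded rewards, however small the context probabilities are. In a rare context we have $t_x>\sigma\sqrt{2L}>2\sigma$, so defaults within $2\sigma$ of the truth suffice. In particular, for rewards in $[0,1]$ and $\sigma=1/2$, any defaults in $[0,1]$ will do.

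For the linear model, define

$$\Sigma(\pi)=\sum_{x,k}p_x\pi_{xk}\phi_{xk}\phi_{xk}^T,\qquad \rho_0(\pi)=\max_{x,k}\frac{\|\Sigma(\pi)^{-1/2}\phi_{xk}\|}{\sqrt d}.$$

**Theorem 2 (Linear Rewards).** *Let $\tilde\pi$ maximize $\det\Sigma(\pi)$ over all policies, and collect the data with this static policy. If*

$$n\ge\max\left\{6\rho_0(\tilde\pi)^2d\ln\frac{3d}{\delta},\ \ \frac{48\sigma^2d\,\big(d+2\ln(3/\delta)\big)}{\epsilon^2}\right\},$$

*then $\mathbb P(U(\pi^*)-U(\hat\pi)<\epsilon)>1-\delta$. The experiment costs at most $n\max_{x,k}c_{xk}$.*

The first term is exactly the original one. The second is an explicit form of the original $O(\sigma^2d^2/\epsilon^2)$, which suppresses the dependence on $\delta$. No hypothesis has been added.

## 5 Discussion

The main simplification is in Theorem 2. Its proof retains the familiar outline of design, coverage, and noise. However, the one step that previously required substantial outside theory now requires only Lemma 2. The whole argument uses no Golden–Thompson inequality, operator concavity, symmetrization, exchangeable pairs, or covering nets.

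The gain for Theorem 1 is more modest, since its original proof was already elementary. We remove the sampling quota and the cited lemma, and we account for unobserved pairs. The proof also gives a smaller sample size at no extra cost (see the remark in Appendix A.1).

We have not addressed the preliminary logistic bound in the appendix of Chohlas-Wood et al. Like theirs, our arguments require the parity penalty to be known. A penalty on disparities in outcomes would not cancel in Lemma 1.

# Appendices

## A Proofs for Section 4

### A.1 Tabular Rewards

*Proof of Theorem 1.* If $|e_{xk}|<t_x$ for every pair, then Lemma 1 and Cauchy–Schwarz show that the loss is less than $\epsilon\sum_x\sqrt{p_x/S}\le\epsilon$. It therefore suffices to show that each context contains an inaccurate estimate with probability less than $\delta/S$.

Fix a context $x$, and drop it from the notation. Condition on all the contexts and actions. The mean of $m\ge1$ errors is $(\sigma^2/m)$-subGaussian. By Markov's inequality for its exponential, an action observed $m$ times has $|e_k|\ge t$ with probability at most

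$$2e^{-mt^2/(2\sigma^2)}=2e^{-mL/w}.\tag{1}$$

If $w<1$, this is at most $2e^{-L}=\delta/(2SK)$, and unobserved actions are accurate by hypothesis. Summing over actions settles this case.

Now let $w\ge1$. Assume $S\ge2$ or $\delta\le1/2$; the remaining case is treated below. Then $e^{-\ell}=\delta/(2S)\le1/4$. Since $2K\le4^{K-1}$, we have

$$\ell\ge\ln4,\qquad L\le K\ell,\qquad 2^{K-1}e^{-K\ell}<\frac{\delta}{2S}.\tag{2}$$

The hypothesis on $n$ says that $np\ge2Kw\ell$. The number $N$ of arrivals in this context is binomial, so for $s\ge0$,

$$\mathbb Ee^{-sN}=(1-p+pe^{-s})^n\le\exp\{-2Kw\ell(1-e^{-s})\}.\tag{3}$$

When $N\ge K$, each action is observed at least $\lfloor N/K\rfloor\ge N/(2K)$ times. Take $s=L/(2Kw)$, which is at most $\ell/2$ by (2). On $[0,\ell/2]$ we have $1-e^{-s}\ge s/\ell$, because the left side is concave and the inequality holds at both endpoints. Averaging (1) and using (3) gives

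$$\mathbb P(|e_k|\ge t,\ N\ge K)\le2\,\mathbb Ee^{-sN}\le2e^{-2Kws}=\frac{\delta}{2SK}.$$

Taking $s=\ln2$ in (3) instead gives

$$\mathbb P(N<K)\le2^{K-1}\mathbb E\,2^{-N}\le2^{K-1}e^{-K\ell}<\frac{\delta}{2S}.$$

These $K+1$ failure probabilities sum to less than $\delta/S$, as required.

It remains to treat $S=1$, $\delta>1/2$ and $w\ge1$, a case the original proof sets aside. Here $N=n>Kw$, so each action is observed more than $w/2$ times. By the first inequality of Lemma 1, the loss is at most $\max_k(e_k-\sum_j\pi_j^*e_j)$. Each of these $K$ linear combinations has coefficients whose squares sum to at most $2$. Given the actions, each is therefore subGaussian with parameter $4\sigma^2/w=\epsilon^2/(2L)$. The maximum reaches $\epsilon$ with probability at most $Ke^{-L}<\delta$. ∎

**Remark.** The main argument uses the value of $\ell$ only through (2). Those inequalities still hold when $\ell$ is replaced by $(\ln(2S/\delta)+(K-1)\ln4)/K$. Thus, if $S\ge2$ or $\delta\le1/2$, the product $K\ln(2S/\delta)$ in Theorem 1 can be reduced to the sum $\ln(2S/\delta)+(K-1)\ln4$.

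### A.2 Linear Rewards

We first prove the theorem, and then the trace inequality used in its second step.

*Proof of Theorem 2.* The cost bound is immediate. The maximizer $\tilde\pi$ exists by compactness. The matrix $\Sigma(\tilde\pi)$ is invertible, because the uniform policy already has a positive determinant.

Replace each $\phi_{xk}$ by $\Sigma(\tilde\pi)^{-1/2}\phi_{xk}$, and $\theta^*$ by $\Sigma(\tilde\pi)^{1/2}\theta^*$. This changes neither the rewards, nor the optimality of $\tilde\pi$, nor the least-squares predictions when they are unique. We now have

$$\Sigma(\tilde\pi)=I,\qquad \|\phi_{xk}\|^2\le R:=\rho_0(\tilde\pi)^2d.$$

Taking the trace of the first identity shows that $R\ge d$. Write $\Delta=\hat\theta-\theta^*$.

*Step 1: Design.* Let $\pi$ choose a longest feature vector in each context. Mixtures of $\tilde\pi$ and $\pi$ are policies, so $\det(I+\tau(\Sigma(\pi)-I))\le1$ for $0\le \tau\le1$. The derivative at $\tau=0$, which is $\operatorname{tr}\Sigma(\pi)-d$, is therefore nonpositive. That is, $\sum_xp_x\max_k\|\phi_{xk}\|^2\le d$. By Lemma 1 and Cauchy–Schwarz,

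$$U(\pi^*)-U(\hat\pi)\le2\|\Delta\|\sum_xp_x\max_k\|\phi_{xk}\|\le2\sqrt d\,\|\Delta\|.\tag{4}$$

*Step 2: Coverage.* Let $z_1,\dots,z_n$ be the observed feature vectors. They are independent, with $\mathbb Ez_iz_i^T=I$. Set $V_i=\sum_{j\le i}z_jz_j^T$ and $V=V_n$. Apply Lemma 2 below with $A=V_{i-1}/R$ and $H=z_iz_i^T/R$. Since $H$ is independent of $A$ and has mean $I/R$,

$$\mathbb E\operatorname{tr}e^{-2V_i/R}\le\Big(1-\frac1{2R}\Big)\mathbb E\operatorname{tr}e^{-2V_{i-1}/R}.$$

Hence $\mathbb E\operatorname{tr}e^{-2V/R}\le de^{-n/(2R)}$. If $\lambda_{\min}(V)\le n/6$, this trace is at least $e^{-n/(3R)}$. By Markov's inequality and the assumption $n\ge6R\ln(3d/\delta)$,

$$\mathbb P\big(\lambda_{\min}(V)\le n/6\big)\le de^{-n/(6R)}\le\delta/3.\tag{5}$$

*Step 3: Noise.* Condition on contexts and actions for which $\lambda_{\min}(V)>n/6$. Let $Z$ be the matrix with rows $z_i^T$. Then $Q=ZV^{-1/2}$ has orthonormal columns, and the least-squares formula gives $V^{1/2}\Delta=Q^T\eta$.

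Let $g$ be an independent standard Gaussian vector in $\mathbb R^d$, so that $\mathbb E_g e^{g^Ta}=e^{\|a\|^2/2}$ for every $a$. Exchanging the order of integration and using $\|Qg\|=\|g\|$, we get

$$\mathbb E_\eta\exp\frac{\|Q^T\eta\|^2}{4\sigma^2}=\mathbb E_g\mathbb E_\eta\exp\frac{(Qg)^T\eta}{\sqrt2\,\sigma}\le\mathbb E_g\,e^{\|g\|^2/4}=2^{d/2}<e^{d/2}.$$

By Markov's inequality, with conditional probability at least $1-\delta/3$,

$$\frac n6\|\Delta\|^2\le\|Q^T\eta\|^2<2\sigma^2\big(d+2\ln(3/\delta)\big).$$

Combining this with (4) and (5), we find that with probability at least $1-2\delta/3$,

$$\big(U(\pi^*)-U(\hat\pi)\big)^2<\frac{48\sigma^2d\,\big(d+2\ln(3/\delta)\big)}{n}\le\epsilon^2.\qquad∎$$

**Lemma 2.** *If $A$ and $H$ are real symmetric matrices and $0\preceq H\preceq I$, then*

$$\operatorname{tr}e^{-2(A+H)}\le\operatorname{tr}e^{-2A}-\tfrac12\operatorname{tr}\big(He^{-2A}\big).$$

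*Proof.* For every real $t$ we have $\tanh t\ge t-t^2/2$. Indeed, $\tanh t\ge t$ for $t\le0$, while for $t\ge0$ the derivative $1-\tanh^2t$ is at least $1-t$.

Put $B=A+H$, and choose orthonormal eigenbases with $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. With $t_{ij}=b_j-a_i$,

$$e^{-2a_i}-e^{-2b_j}=(e^{-2a_i}+e^{-2b_j})\tanh t_{ij}\ge(e^{-2a_i}+e^{-2b_j})\big(t_{ij}-\tfrac12t_{ij}^2\big).$$

Multiply by $(u_i^Tv_j)^2$ and sum over $i$ and $j$. These weights have unit row and column sums, so the left side becomes $\operatorname{tr}e^{-2A}-\operatorname{tr}e^{-2B}$. On the right, the identity $u_i^THv_j=t_{ij}\,u_i^Tv_j$ gives

$$(u_i^Tv_j)^2\big(t_{ij}-\tfrac12t_{ij}^2\big)=(u_i^Tv_j)(u_i^THv_j)-\tfrac12(u_i^THv_j)^2.$$

Let $G=H-\frac12H^2$. By Parseval's identity, the last expression sums to $u_i^TGu_i$ over $j$, and to $v_j^TGv_j$ over $i$. Since $G\succeq\frac12H\succeq0$, we conclude that

$$\operatorname{tr}e^{-2A}-\operatorname{tr}e^{-2B}\ge\operatorname{tr}\big(Ge^{-2A}\big)+\operatorname{tr}\big(Ge^{-2B}\big)\ge\tfrac12\operatorname{tr}\big(He^{-2A}\big).\qquad∎$$

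## B Unobserved Contexts

We show that Theorem 1 fails, for any estimator, if the condition on rare contexts is simply deleted.

Take $S=K=2$ and $\delta=1/4$, with zero costs and $N(0,\sigma^2)$ errors. Fix any $\epsilon>0$ and any $n$ satisfying the stated bound, and give the second context probability $p=1/(4n)$. Consider two instances. In instance $k$, action $k$ has mean reward $2\epsilon/p$ in the second context, and all other means are zero.

With probability $(1-p)^n\ge3/4$, the second context is never observed. On this event the data have the same law in both instances. Whatever policy is returned, in at least one instance it takes the wrong action in the second context with probability at least $1/2$, and so loses at least $\epsilon$. The two failure probabilities therefore sum to at least $3/4$, and one of them is at least $3/8>\delta$.
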